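# SMOOTH ORTHONORMAL WAVELETS WITH UNIFORM APPROXIMATION CONSTANTS POLYNOMIAL IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** For each fixed $r$ and every $d\ge2$ we construct a dyadic multiresolution analysis on $\mathbb R^d$, with one compactly supported orthonormal $C^r$ scaling function, whose Lebesgue constant and sup norm Jackson and Bernstein constants of order $r$ are bounded by a power of $d$. Tensor powers of smooth scaling functions have exponentially large Lebesgue constants. The power of $d$ depends on $r$, and the diameter of the support is not estimated.

**AMS Subject Classification:** 42C40, 41A25, 41A63

**Key Words:** multiresolution analysis (MRA), wavelets, uniform approximation, Lebesgue constant, high dimension, subdivision

## 1. Introduction

Let $\phi$ be a continuous, compactly supported, orthonormal scaling function on $\mathbb R^d$, and let $P_n$ be the orthogonal projection onto its $n$-th multiresolution space $V_n$. In $L^2$ this projection has norm one in every dimension. We ask how the constants of uniform approximation from $V_n$ must grow with $d$.

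The question comes from Kon and Raphael [12], who adapted the statistical learning method of Girosi [7] to finite multiresolution expansions. An attraction of that method is its mild dependence on $d$ for kernels such as the Gaussian. The bounds of [12] depend on the number $l$ of translates of $\phi$ that meet a unit cube, and on the sizes of the projection kernel and the wavelets.

The number $l$ is always at least $2^d$, because $\phi$ is non-zero at some lattice point. It can be removed from the estimates (Corollary 11). What remains are the quantities
$$A(\phi)=\sup_x\sum_{k\in\mathbb Z^d}|\phi(x-k)|,\qquad \Lambda(\phi)=\sup_x\int|P_0(x,t)|\,dt\le A(\phi)^2 .$$
The second is the *Lebesgue constant*, the norm of $P_n$ on $L^\infty$. Both grow exponentially for tensor powers of a $C^2$ scaling function. The first does so even if the factors are chosen anew in each dimension (Proposition 2). Both equal one for the Haar system, which is discontinuous and has approximation order one.

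Our main result is that smoothness does not force exponential growth. For each $r$ and $d\ge2$ there is a dyadic, compactly supported, orthonormal scaling function $\phi\in C^r(\mathbb R^d)$ with
$$\sum_k(1+|x-k|)^r|\partial^\alpha\phi(x-k)|\le d^{C(r)}\qquad(x\in\mathbb R^d,\ |\alpha|\le r).$$
Its Lebesgue, Jackson and Bernstein constants are therefore polynomial in $d$. It has compactly supported orthonormal wavelets which, again with polynomial constants, characterize the Hölder spaces of non-integer order below $r$ and form an unconditional basis of $L^p$, $1<p<\infty$. We do not optimize $C(r)$ or bound the diameter of the support.

The mask of $\phi$ is built from two devices. A filter that produces smoothness costs a fixed factor for each variable on which it acts. We therefore switch such a filter on only where a bounded number of frequency coordinates are away from zero, and use a filter very close to Haar's elsewhere. This leaves the singularities at which many faces of the dyadic grid meet. They carry little energy but have large amplitude. A Rudin–Shapiro factor spreads them out, preserving their energy and reducing their amplitude at a geometric rate. This rate can be made as fast as we wish.

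Sup norm convergence of wavelet expansions in a fixed dimension is treated in [11], [14]. The closest work on large $d$ is that of Hur and Ron [9], [10]. They construct frames and Riesz bases with supports of very small total volume, which are not smooth orthonormal systems. Non-separable orthonormal wavelets are constructed in [1], [2], [6], and filters in one variable that depend on the other frequencies appear in [1], [2]. We know of no earlier family of $C^2$ dyadic orthonormal scaling functions with subexponential Lebesgue constants.

We borrow filters of Meyer's type [14], the complementary polynomials of Golay, Shapiro and Rudin [8], [16], approximation by polynomial loops [13], [15], and the analysis of subdivision by differences [3].

Section 2 gives the background and the lower bound for tensor products. Section 3 introduces our norms and an approximation result. In Section 4 we define a $C^\infty$ mask and estimate its iterates. Section 5 replaces it by a trigonometric polynomial and proves the main result.

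## 2. MRA and Wavelet Background

Throughout, $|x|$ is the $\ell^1$ norm. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and represent its points in $(-\pi,\pi]$. Fourier series are written $b(\theta)=\sum_jb_je^{-ij\cdot\theta}$.

**Definition 1.** A *scaling function* is a real, continuous, compactly supported function $\phi$ with orthonormal integer translates, such that $\int\phi=1$ and $\hat\phi(2\theta)=a(\theta)\hat\phi(\theta)$ for a trigonometric polynomial $a$, its *mask*. We put
$$N_r(\phi)=\max_{|\alpha|\le r}\ \sup_x\sum_k(1+|x-k|)^r|\partial^\alpha\phi(x-k)|.$$

Such a function generates an MRA and satisfies $\sum_k\phi(x-k)=1$, see [4], [14]. The projections have kernels
$$P_n(x,t)=2^{nd}\sum_k\phi(2^nx-k)\phi(2^nt-k).$$
Note that $\int(1+|t|)^r|\phi(t)|\,dt\le N_r(\phi)$ and that $N_0=A$.

The *subdivision operator* of $a$ is $Sc(j)=2^d\sum_ka_{j-2k}c(k)$. The mask satisfies the *sum rules of order $s$* if $a(0)=1$ and $a$ has a zero of order $s$ at each other point of $\{0,\pi\}^d$. We use two standard consequences [3]. First, $S$ maps a polynomial $q$ of degree less than $s$ to $q(\cdot/2)$ plus a polynomial of lower degree than $q$. Second, such a $q$ is a locally finite combination of translates of $\phi$, so that $P_nq=q$.

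**Proposition 2.** *Every $C^2$ scaling function $\varphi$ on $\mathbb R$ has $\Lambda(\varphi)>1$ and $A(\varphi)>1.04$. Thus its tensor powers have exponentially growing Lebesgue constants $\Lambda(\varphi)^d$, and every tensor product of $d$ such functions has $A>1.04^d$.*

*Proof.* A $C^2$ scaling function reproduces quadratics [14]. So $P_0(x,\cdot)$ has integral one and vanishing second moment about $x$. It must take negative values, and $\Lambda>1$.

Write $A=A(\varphi)$ and $b_j=2a_j=2\int\varphi(x)\varphi(2x-j)\,dx$. Then $\sum b_j^2=2$, and the sum of $|b_j|$ over either parity class is at most $A\|\varphi\|_1\le A^2$. Let $j_0,j_1$ maximize $|b_j|$ in the two classes. It follows that $y=|b_{j_0}|+|b_{j_1}|\ge2/A^2$.

Put $\theta_0=2\pi/(3(j_1-j_0))$. At every point $2^n\theta_0$ the exponentials with frequencies $j_0,j_1$ differ in phase by $\pm2\pi/3$. If $A\le1.04$, this gives
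$$|a(2^n\theta_0)|\ge\tfrac12\left(\tfrac y2-(2A^2-y)\right)\ge\frac3{2A^2}-A^2>0.3 .$$
By orthonormality $\hat\varphi(\xi)\ne0$ for some $\xi\equiv\theta_0\pmod{2\pi}$. Then $|\hat\varphi(2^n\xi)|\ge0.3^n|\hat\varphi(\xi)|$, whereas $\varphi\in C^2$ implies $\hat\varphi(2^n\xi)=O(4^{-n})$. Finally, $A$ and $\Lambda$ are multiplicative under tensor products. □

## 3. Subdivision Norms and Polynomial Approximation

Fix $r\ge1$ and put $s=r+5$. An odd integer $R$, depending only on $r$, is chosen in Lemma 8. The letter $C$ denotes constants depending only on $r$ and $R$, while $C_0$ denotes absolute constants. Until Section 5, $d$ is large in terms of $r$ and $R$. Put
$$\delta=d^{-2},\qquad L=d^{R+6},\qquad w(x)=(1+|x|/L)^s .$$
In any number of variables, $w(x+y)\le w(x)w(y)$ and $w(x/2)\le w(x)$.

**Definition 3.** Let $b\in C^\infty(\mathbb T^q)$ and $n\ge0$. The *operator of level $n$ with symbol $b$* is the matrix $B(j,k)=2^{nq}b_{j-2^nk}$, $j,k\in\mathbb Z^q$. Its norm is
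$$\|B\|=\|b\|_n=\max_j\sum_k|B(j,k)|\,w(2^{-n}j-k).$$

Subdivision operators have level one. Operators of level zero are convolutions, and we identify them with their symbols. They include the forward differences $\nabla^\alpha$.

Under composition levels add, and the norm is submultiplicative. The norm of a tensor product of operators of one level is at most the product of their norms. Also
$$\|fb\|_n\le\|b\|_n\sum_j|f_j|\,w(2^{-n}j).\tag{1}$$
These facts follow directly from the two properties of $w$.

If $v$ is smooth and supported in $[-3,3]$, and $0<\varepsilon\le1$, the Fourier coefficients $v_j$ of the periodized function $v(\cdot/\varepsilon)$ satisfy
$$\sum_j|v_j|(1+\varepsilon|j|)^s\le C\|v\|_{C^{s+2}} .\tag{2}$$
When $\varepsilon L\ge1$, it follows that $\|v(\cdot/\varepsilon)\|_0$ exceeds $\sum|v_j|$ by at most $C\|v\|_{C^{s+2}}/(\varepsilon L)$.

Suppose operators of level one with symbols $b^1,\dots,b^n$ are applied in this order. Their product has symbol
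$$\prod_{k=1}^nb^k(\theta^k),\qquad\theta^k=2^{n-k}\theta .$$
We call $\theta^0,\dots,\theta^n$ a *trajectory* if this product is non-zero. A convolution inserted after step $k$ contributes its value at $\theta^k$. At each step a coordinate $\xi$ moves to $\xi/2$ or to $\xi/2+\pi$. In the first case we say that it is *halved*.

Compact support will be obtained from the next result, a variant of those in [13], [15]. Write $Z(\Gamma)=\operatorname{diag}(e^{-i\Gamma},e^{i\Gamma})$.

**Proposition 4.** *Let $\Gamma\in C^\infty(\mathbb T^q)$ be real and odd. Then $Z(\Gamma)$ is a $C^\infty$ limit of unitary matrices of trigonometric polynomials with real coefficients, having the same derivatives at $0$ as $Z(\Gamma)$ through order $s$.*

*Proof.* The functions $\sin\xi_\nu$ are odd local coordinates, so odd trigonometric polynomials realize every odd jet of order $s$. Correcting the Fourier sums of $\Gamma$ by a linear right inverse of the jet map, we reduce to the case where $\Gamma$ is a finite sum of terms $c\sin(k\cdot\xi)$. By repeating terms we may take $|c|\le1$. Since $Z$ turns sums into products, it suffices to treat $x=c\sin t$ in one variable.

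For $n\equiv3\pmod4$ let $p_n(x)=\sum_{j\le n}(-ix)^j/j!$. Differentiation shows that
$$1-|p_n(x)|^2=\frac2{n!}\int_0^xy^n\operatorname{Re}p_n(y)\,dy .$$
For $|x|\le1$ this lies between $0$ and $2x^{n+1}/(n+1)!$. By the Fejér–Riesz lemma it equals $|q_n(t)|^2$, where $q_n$ has real coefficients and degree at most $2n$. This $q_n$ vanishes to order at least $(n+1)/2$ at $0$, and tends to zero in $C^\infty$ by Bernstein's inequality. For large $n$ the matrices $\left(\begin{smallmatrix}p_n&-\bar q_n\\ q_n&\bar p_n\end{smallmatrix}\right)$ are as required. □

## 4. A Smooth Mask and Its Iterates

Fix three real $C^\infty$ functions on $\mathbb R$:

- $\gamma$ is odd, supported in $[-3,3]$, and equal to $\xi/4$ on $[-5/2,5/2]$;
- $u$ is even, supported in $[-2,2]$, and equal to $1$ on $[-1,1]$;
- $u_0$ is even, supported in $[-1/2,1/2]$, with $u_0(0)=1$ and $\hat u_0\ge0$.

We regard $\gamma$ and the following as functions on $\mathbb T$:
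$$\gamma_\delta(\xi)=\delta\gamma(\xi/\delta),\qquad \rho(\xi)=1-u(\xi/\delta),$$
$$\chi(\xi)=u_0(\xi/\delta)+(1-u_0(\xi/\delta))\,u(\xi/\delta^2).$$
Thus $\chi=1$ for $|\xi|\le\delta^2$ and $\chi=0$ for $|\xi|\ge\delta/2$. Also $\rho=0$ for $|\xi|\le\delta$ and $\rho=1$ for $|\xi|\ge2\delta$. By (2),
$$\|\gamma\|_0\le C_0,\qquad\|\gamma_\delta\|_0\le C\delta,\qquad\|\rho\|_0\le C,\qquad\|\chi\|_0\le1+C\delta .\tag{3}$$
For the last bound, the first term of $\chi$ has non-negative coefficients with sum one. The second is $O(\delta)$ in $C^{s+2}$ as a function of $\xi/\delta^2$.

Our univariate filters have the form
$$E(t,\Gamma)=\tfrac12\left(e^{-i\Gamma}+e^{-it}e^{i\Gamma}\right)=e^{-it/2}\cos(t/2-\Gamma).$$
Note that $E(\xi/2+\pi,\xi/4)=0$. Put
$$h(t)=E(t,\gamma_\delta(2t)),\qquad\mu_0(t)=E(t,\gamma(2t)),\qquad\mu_1(t)=\mu_0(t+\pi).$$
The filter $h$ is close to Haar's, and $\mu_0(t)=0$ for $|t|\ge2\pi/3$. In the norms of Definition 3,
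$$\|h\|_1\le1+C\delta,\qquad\|\mu_0\|_1,\ \|\mu_1\|_1\le C_0 .\tag{4}$$
We often use the bound $(1+C\delta)^d\le2$.

Let $D=d-1$ and $\theta'=(\theta_1,\dots,\theta_D)$. For $J\subset\{1,\dots,D\}$ with $1\le|J|<R$, and $\xi\in\mathbb T^D$, define
$$\kappa_J(\xi)=\prod_{\nu\in J}\rho(\xi_\nu)\prod_{\nu\notin J}\chi(\xi_\nu).$$
These functions have disjoint supports, and $\|\kappa_J\|_0\le C$. Set
$$\Gamma_\nu(\xi)=\gamma_\delta(\xi_\nu)+(\gamma-\gamma_\delta)(\xi_\nu)\sum_J\kappa_J(\xi),\qquad H(\theta')=\prod_{\nu=1}^DE(\theta_\nu,\Gamma_\nu(2\theta')).\tag{5}$$
On the support of $\kappa_J$ we have $\Gamma_\nu=\gamma_\delta(\xi_\nu)$ for all $\nu\notin J$.

Next comes the Rudin–Shapiro factor. Let
$$W=2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\Theta(t)=Z(2\gamma_\delta(t))\operatorname{diag}(1,e^{-it}),$$
and for $\omega\in\mathbb T^R$ put
$$G(\omega)=W\Theta(\omega_R)W\cdots W\Theta(\omega_1)W\,Z\Big(-2\sum_\ell\gamma_\delta(\omega_\ell)\Big).$$
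The first column $(g_0,g_1)$ of this unitary matrix has the form
$$g_b(\omega)=2^{-(R+1)/2}\sum_{\epsilon\in\{0,1\}^R}\pm\exp\Big(-i\sum_\ell\epsilon_\ell\big(\omega_\ell-4\gamma_\delta(\omega_\ell)\big)\Big).\tag{6}$$
Since $W^{R+1}=I$, we have $(g_0,g_1)=(1,0)$ when all $|\omega_\ell|\le\delta$.

Let $X$ be the $D\times R$ Vandermonde matrix $X_{\nu\ell}=\nu^{\ell-1}$. Any $R$ of its rows form a matrix $X_J$ with $1\le|\det X_J|\le d^{R^2}$.

**Definition 5.** The *smooth mask* is
$$a(\theta)=H(\theta')\left[g_0(X^T\theta')\mu_0(\theta_d)+g_1(X^T\theta')\mu_1(\theta_d)\right].$$
Its subdivision operator is $S$. The operator $U$ is obtained by replacing $H$ with $\prod_{\nu\le D}h(\theta_\nu)$. The operator $U_0$ has level one and symbol $\prod_{\nu\le d}h(\theta_\nu)$.

Call a coordinate $\nu\le D$ of $\xi\in\mathbb T^d$ *large* if $|\xi_\nu|>2\delta$. Call $\xi$ *tiny* if all its $d$ coordinates have modulus at most $d^{-R-4}$. Then
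$$a(\theta)=\prod_{\nu\le d}h(\theta_\nu)\quad\text{whenever $2\theta$ is tiny.}\tag{7}$$
Indeed, both sides vanish if a coordinate of $\theta'$ is near $\pi$. Otherwise $(g_0,g_1)=(1,0)$ and the factors agree. In particular $a(0)=1$, and $a$ vanishes near the other points of $\{0,\pi\}^d$.

**Lemma 6.** (a) *Along a trajectory of a power of $S$ or of $U$, a coordinate $\nu\le D$ that is not large is halved at every later step.*

(b) *There is an integer $T\le C\log d$ with the following property. If $\theta^k$ has fewer than $R$ large coordinates on a trajectory of $S^n$, and $k+T\le n$, then $\theta^{k+T}$ is tiny. All coordinates are halved at every step after that.*

*Proof.* If $|\xi_\nu|\le2\delta$, then $\Gamma_\nu(\xi)=\gamma_\delta(\xi_\nu)=\xi_\nu/4$. This proves (a), and shows that the set $J$ of large coordinates can only shrink.

Let $t=\lceil\log_2(\pi d^{R+4})\rceil$. Suppose that $1\le|J|<R$ and that $J$ is unchanged during $2t+1$ steps. After the first $t$ steps, the other coordinates $\nu\le D$ have modulus at most $\delta^2$. In the remaining $t+1$ steps we then have $\kappa_J=1$, so the coordinates in $J$ carry the filter $\mu_0$. The first of these steps puts them in $(-2\pi/3,2\pi/3)$, and the others halve them. They are then no longer large, a contradiction.

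Hence no large coordinate remains after $R(2t+1)$ steps. After $t$ more, the first $D$ coordinates are at most $d^{-R-4}$. From then on the bracket in Definition 5 equals $\mu_0(\theta_d)$, and $t+1$ further steps make the whole point tiny. Take $T=(R+1)(2t+1)$. The last assertion follows from (7). □

The next lemma shows that the choice among the many sets $J$ is paid for only once.

**Lemma 7.** *For all $n$ we have $\|S^n\|\le d^RC^n$. In particular $\|S^T\|\le d^C$.*

*Proof.* Let $S_J$ be defined like $S$, but keeping only the term $\kappa_J$ in (5). Put $U_J=S_J-U$. Since the $\kappa_J$ have disjoint supports, $S=U+\sum_JU_J$.

In $S_J$, fewer than $R$ factors of $H$ differ from $h$. Expand those factors and use $\|e^{i\Gamma}\|_0\le e^{\|\Gamma\|_0}$. The columns of $X$ have norm at most $d^R$, so (2) and (6) give $\|g_b(X^T\cdot)\|_0\le C$. With (3) and (4) this shows that $\|U\|,\|U_J\|\le C$.

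The symbol of $U_J$ vanishes unless $\kappa_J(2\theta')\ne0$. In that case the coordinates of $2\theta'$ outside $J$ have modulus at most $\delta/2$. The proof of Lemma 6(a) applies to each $U_{J'}$ as well, so these coordinates stay that small. A later factor $U_{J'}$ therefore gives zero unless $J'\subset J$. Thus
$$S^n=U^n+\sum_{k=0}^{n-1}\sum_J\Big(U+\sum_{\emptyset\ne J'\subset J}U_{J'}\Big)^{n-k-1}U_JU^k .$$
There are at most $d^R$ sets $J$, and each has at most $2^R$ subsets. □

To isolate the frequencies with many large coordinates, define the convolution
$$F(\xi)=\sum_{|J|<R}\ \prod_{\nu\in J}(1-\chi(\xi_\nu))\prod_{\nu\notin J}\chi(\xi_\nu).$$
Here $\nu\le D$, and the empty set is included. We have $\|F\|\le d^C$. Also $F=0$ where at least $R$ coordinates are large, and $F=1$ at tiny points.

**Lemma 8.** *The odd integer $R$ can be chosen, depending only on $r$, so that $\|(1-F)U^n\|\le d^C2^{-sn}$ for all $n\ge0$.*

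*Proof.* We need two preliminary estimates.

Let $z=e^{-it}$ and $h_n(t)=\prod_{k=0}^{n-1}h(2^kt)$. Let $e(j)$ be the $j$-th weighted row sum, as in Definition 3, of the operator of level $n$ with symbol $(1-\chi)h_n$. It has period $2^n$. The first estimate is
$$\sum_{j\bmod2^n}e(j)\le d^C2^{n/10}.\tag{8}$$
Write $h=\frac{1+z}2\,v$. The left side of (8) is the norm of
$$2^n(1-\chi)h_n=\frac{1-\chi}{1-z}\,(1-z^{2^n})\prod_{k=0}^{n-1}v(2^kt)$$
in the algebra with norm $\sum|f_j|w(2^{-n}j)$. The first factor has norm at most $d^C$, since its derivatives through order $s+2$ are so bounded. The second has norm at most $3$. For the product, note that
$$v(t)=\cos\gamma_\delta(2t)+\tan(t/2)\sin\gamma_\delta(2t).$$
Hence $v=(1+v^0)(1+v^1)$, where $v^0$ and $v^1$ are supported within $2\delta$ of $0$ and of $\pi$ respectively. Rescaling by $\delta$ and using (2) gives $\|v^0\|_0\le C\delta$ and $\|v^1\|_0\le C$.

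Let $t_0=\lfloor\log_2d\rfloor$. If $2^kt$ is within $2\delta$ of $\pi$, its next $t_0$ doublings are within $2/d$ of $0$. So in a block of at most $t_0$ consecutive values of $k$, the functions $v^1(2^kt)$ have disjoint supports. The product over such a block has norm at most
$$(1+C\delta)^{t_0}(1+Ct_0)\le2^{t_0/10}.$$
Multiplying over the blocks proves (8).

For $\mathbf b\in\{0,1\}^n$ write
$$\prod_{k=1}^ng_{b_k}(2^{n-k}\omega)=\sum_{\beta\in\mathbb Z^R}c_\beta e^{-i\beta\cdot\omega}.$$
The second estimate is that, for every $\beta_0$,
$$\sum_{\beta\equiv\beta_0\ (\mathrm{mod}\ 2^n)}|c_\beta|\,w(2^{-n}X\beta)\le2^{-Rn/2}.\tag{9}$$
The maximum of the left side is $2^{-Rn}$ times the norm of Definition 3, formed with the weight $w(X\cdot)$. This norm is also submultiplicative, so it suffices to take $n=1$. If $\gamma_\delta$ is omitted from (6), each class modulo $2$ contains exactly one coefficient. It has modulus $2^{-(R+1)/2}$ and weight $1+O(\delta)$. By (2), restoring $\gamma_\delta$ changes the weighted sum by at most $C\delta$. This proves (9) for large $d$.

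Now expand $1=\prod_\nu(\chi+(1-\chi))$ and group the terms by their first $R$ factors $1-\chi$. This gives
$$1-F=\sum_{|J|=R}\ \prod_{\nu\in J}(1-\chi(\theta_\nu))\prod_{\nu\notin J,\ \nu<\max J}\chi(\theta_\nu).$$
Expand also the $n$ brackets in the symbol of $U^n$. Then $(1-F)U^n$ is a sum of at most $d^R2^n$ terms, indexed by $(J,\mathbf b)$.

In each term the last variable contributes a tensor factor of norm at most $C_0^n$. In the first $D$ variables we have a tensor product of univariate operators, followed by the sum of the shifts by $X\beta$ with coefficients $c_\beta$. The variables outside $J$ contribute at most $(1+C\delta)^{d(n+1)}\le2^{n+1}$. By (9), the weighted row sum at $j\in\mathbb Z^D$ is therefore at most
$$2^{n+1}\,2^{-Rn/2}\sum_{\beta\bmod2^n}\ \prod_{\nu\in J}e\big(j_\nu-(X\beta)_\nu\big).$$

On $(\mathbb Z/2^n\mathbb Z)^R$ the kernel of $X_J$ has the same order as its cokernel, which is at most $|\det X_J|$. By (8), the last sum is thus at most $d^{R^2}(d^C2^{n/10})^R$. Altogether
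$$\|(1-F)U^n\|\le d^C\big(C_0\,2^{-2R/5}\big)^n .$$
As $C_0$ is absolute, we can choose $R$ with $C_02^{-2R/5}\le2^{-s}$. □

**Proposition 9.** *If $n$ is a multiple of $T$ and $|\alpha|\le s$, then*
$$\|\nabla^\alpha S^n\|\le d^C2^{(2-|\alpha|)n}.$$

*Proof.* We first show that, for such $n$,
$$\|(1-F)S^n\|\le d^C2^{-sn},\qquad\|\nabla^\alpha S^nF\|\le d^C2^{(1-|\alpha|)n}.\tag{10}$$
Both bounds are clear for $n=0$, so let $n\ge T$. Recall that $2^T\le d^C$.

The first bound follows from Lemmas 7 and 8 and the identity
$$(1-F)S^n=(1-F)S^T(1-F)U^{n-T}.$$
To check the identity, note that both symbols contain the factor $(1-F(\theta^n))\prod_{k>n-T}a(\theta^k)$. Where this is non-zero, $\theta^{n-T}$ has at least $R$ large coordinates by Lemma 6(b), so $F(\theta^{n-T})=0$. If the product of the earlier factors is non-zero on either side, Lemma 6(a) shows that every earlier $\theta^k$ also has at least $R$ large coordinates. All $\kappa_J$ vanish at these points, so the earlier factors agree.

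For the second bound, Lemma 6(b) and (7) give
$$S^nF=U_0^{\,n-T}S^TF .$$
Since $\|U_0\|\le2$, this has norm at most $d^C2^n$. Its symbol is supported where all $|\theta_\nu|\le2^{T-n}$. Each difference $e^{i\theta_\nu}-1$ may therefore be replaced by $(e^{i\theta_\nu}-1)u(2^{n-T}\theta_\nu)$. By (1) and (2), each such factor multiplies the norm by at most $C2^{T-n}$. This proves (10).

Let $n=NT$ and $F_j=F(\theta^{jT})$. On a trajectory of $S^n$ we have $F_{j-1}(1-F_j)=0$ by Lemma 6(b). Thus $F_j-F_{j-1}=F_j(1-F_{j-1})$, and summing over $j$ gives
$$S^n=S^nF+\sum_{j=1}^N\big(S^{n-jT}F\big)\,S^T\,\big((1-F)S^{(j-1)T}\big)+(1-F)S^n .$$
Apply $\nabla^\alpha$. By (10) and Lemma 7, each of the $N+2$ terms then has norm at most $d^C2^{(1-|\alpha|)n}$. □

## 5. Main Result

We now replace the smooth mask by a trigonometric polynomial and pass to the scaling function. As usual $\psi^\lambda_{nk}(x)=2^{nd/2}\psi^\lambda(2^nx-k)$.

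**Theorem 10.** *For every integer $r\ge1$ there is a constant $C=C(r)$ with the following property. For every $d\ge2$ there is a dyadic, real, compactly supported, orthonormal scaling function $\phi\in C^r(\mathbb R^d)$ with*
$$N_r(\phi)\le d^C .$$
*It has $2^d-1$ real, compactly supported, orthonormal $C^r$ wavelets $\psi^\lambda$, and there are numbers $\sigma_\lambda>0$ such that, for all $x$ and $|\alpha|\le r$,*
$$\sum_{\lambda,k}\sigma_\lambda(1+|x-k|)^r|\partial^\alpha\psi^\lambda(x-k)|\le d^C,\qquad\int(1+|t|)^r|\psi^\lambda(t)|\,dt\le d^C\sigma_\lambda .\tag{11}$$

**Remark.** Taking $x=(\frac12,\dots,\frac12)$ shows that every $C^r$ scaling function has $N_r\ge(d/2)^r$. So the least possible value of $N_r$ lies between two powers of $d$.

*Proof.* For $d$ bounded in terms of $r$, use tensor products of Daubechies functions [4] and enlarge $C$. Now let $d$ be large.

*Step 1: an orthogonal operator.* Splitting a sequence on $\mathbb Z^d$ by the parity of $j_\nu$ writes its Fourier series as $c_0+e^{-i\theta_\nu}c_1$, where $c_0,c_1$ have period $\pi$ in $\theta_\nu$. A unitary matrix $Y_\nu(\theta)$ with real coefficients and the same period acts on $(c_0,c_1)$. This defines an orthogonal operator on $\ell^2(\mathbb Z^d)$ which commutes with even shifts. Let $\mathcal O$ be the result of applying these operators in the order $\nu=1,\dots,d$, with
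$$Y_\nu=Z(\Gamma_\nu(2\theta'))\quad(\nu\le D),\qquad Y_d=Z(\gamma(2\theta_d))\,W\,G(X^T\theta')\,W .$$

Start from the Haar mask $\prod_\nu(1+e^{-i\theta_\nu})/2$. The $\nu$-th operator replaces the $\nu$-th factor by $\frac12(1,e^{-i\theta_\nu})Y_\nu(1,1)^T$, because at that stage the other factors have period $\pi$ in $\theta_\nu$. Hence $\mathcal O$ maps the Haar mask to $a$. Moreover
$$\sup_j\sum_k\big(|\mathcal O(j,k)|+|\mathcal O(k,j)|\big)\,w(j-k)<d^C .\tag{12}$$
Indeed, the entries of $Y_d$ have norm at most $C$. The first $D$ operators together act on each coset of $2\mathbb Z^d$ as a convolution with symbol
$$e^{i\sum_\nu\pm\Gamma_\nu}=e^{i\sum_\nu\pm\gamma_\delta(\xi_\nu)}\Big(1+\sum_J\big(e^{i\kappa_J\sum_{\nu\in J}\pm(\gamma-\gamma_\delta)(\xi_\nu)}-1\big)\Big),$$
and this has norm at most $Cd^R$.

*Step 2: a polynomial mask.* By Proposition 9 there is a positive multiple $n_0\le C\log d$ of $T$ such that $M=2^{n_0}\le d^C$ and $B=S^{n_0}$ satisfy
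$$L^s\|\nabla^\alpha B\|<M^{3-|\alpha|}\qquad(|\alpha|\le s).\tag{13}$$
Use Proposition 4 to replace every factor $Z$ in the matrices $Y_\nu$ by a polynomial one. We do this in the variable $2\theta'$ for $Y_1,\dots,Y_D$, in $2\theta_d$ for $Z(\gamma)$, and in $\omega$ for the factors of $G$.

For fixed $d$, (12) and (13) are finitely many strict inequalities, and their left sides are continuous in the $C^\infty$ topology of the factors. They survive if the approximations are close enough. From now on $\mathcal O,a,S,B$ denote the new objects.

The mask $a$ is now a trigonometric polynomial with real coefficients. Since $\mathcal O$ is orthogonal, $2^{-d/2}S$ is an isometry of $\ell^2$. The jets of $H$ are unchanged at all points of $\{0,\pi\}^D$, and those of the last factor of $a$ are unchanged at $(0,0)$ and $(0,\pi)$. So $a$ satisfies the sum rules of order $s$.

*Step 3: differences.* For a bounded sequence $c$ let $\Delta_tc=\max_{|\alpha|=t}\|\nabla^\alpha c\|_\infty$. Given $j\in\mathbb Z^d$, put $k_0=\lfloor j/M\rfloor$ and consider the Newton polynomial
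$$q_t(k)=\sum_{|\alpha|<t}\binom{k-k_0}\alpha\nabla^\alpha c(k_0).$$
The differences of $c-q_t$ of order less than $t$ vanish at $k_0$. Summing $t$ times along shortest lattice paths gives, for $1\le t\le s$,
$$|c(k)-q_t(k)|\le|k-k_0|^t\Delta_tc\le L^sw(j/M-k)\,\Delta_tc .$$

By the sum rules, $\nabla^\alpha Bq_s=0$ if $|\alpha|=s$, and $\nabla^\alpha Bq_{t+1}=M^{-t}\nabla^\alpha c(k_0)$ if $|\alpha|=t<s$. So (13) yields
$$\Delta_sBc\le M^{-r-2}\Delta_sc,\qquad\Delta_tBc\le M^{-t}\Delta_tc+M^3\Delta_{t+1}c\quad(0\le t<s),\tag{14}$$
$$|Bc(j)-c(\lfloor j/M\rfloor)|\le M^3\Delta_1c .\tag{15}$$

Let $\tau_t=\min\{t,\ r+1+(t-r-1)/4\}$. Then $\tau_t\le t$, $\tau_s=r+2$ and $\tau_{t+1}-\tau_t\ge\frac14$. Downward induction on $t$ in (14), with one geometric series at each stage, gives
$$\Delta_tB^nc\le d^CM^{-n\tau_t}\|c\|_\infty\qquad(n\ge0,\ 0\le t\le s).\tag{16}$$
Note that $\tau_t=t$ for $t\le r+1$.

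*Step 4: the scaling function.* By (15) and (16), the step functions $x\mapsto B^nc(\lfloor M^nx\rfloor)$ converge uniformly. By (16), their difference quotients of step $M^{-n}$ and order at most $r+1$ are bounded by $d^C\|c\|_\infty$. The limit is therefore of class $C^r$, and its derivatives obey the same bound.

Let $\phi$ be the limit when $c$ is the unit sequence at $0$. The approximating step functions have uniformly bounded supports. Their integer translates are orthonormal, by the isometry in Step 2. Both properties pass to $\phi$. Also $\hat\phi(\xi)=\prod_{k\ge1}a(2^{-k}\xi)$, so $\phi$ is a scaling function with mask $a$.

For general $c$ the limit is $\sum_kc(k)\phi(\cdot-k)$. Choosing $c(k)=\pm1$ gives
$$A_\alpha:=\sup_x\sum_k|\partial^\alpha\phi(x-k)|\le d^C\qquad(|\alpha|\le r).$$
Let $A'_\alpha$ be the same quantity with the factor $|x-k|^s$ inserted. It is finite because $\phi$ has compact support. From
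$$\phi(x-k)=\sum_jB(j,k)\phi(Mx-j),\qquad|x-k|\le|j/M-k|+|Mx-j|/M,$$
we obtain
$$A'_\alpha\le2^sM^r\|B\|\big(L^sA_\alpha+M^{-s}A'_\alpha\big).$$
By (13), the coefficient of $A'_\alpha$ on the right is less than $\frac12$. Hence $A'_\alpha\le d^C$, and so $N_r(\phi)\le d^C$.

*Step 5: the wavelets.* Bisect $\{0,1\}^d$ successively in its first, second, …, last coordinate. Let $\lambda$ run over the $2^d-1$ sets that get bisected. Let $e^\lambda$ equal $\pm|\lambda|^{-1/2}$ on the two halves of $\lambda$, and zero elsewhere. These vectors and the constant unit vector on $\{0,1\}^d$, with their even shifts, form an orthonormal basis of $\ell^2(\mathbb Z^d)$. So do their images under $\mathcal O$. The image of the constant vector gives $\phi$. Thus the integer translates of
$$\psi^\lambda(x)=2^{d/2}\sum_j(\mathcal Oe^\lambda)_j\,\phi(2x-j)$$
form an orthonormal basis of $V_1\ominus V_0$. These sums are finite.

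With $\sigma_\lambda=(2^{-d}|\lambda|)^{1/2}$ we have
$$2^{d/2}\sum_{\lambda,k}\sigma_\lambda|e^\lambda_{j'-2k}|=d,\qquad2^{-d/2}\sum_{j'}|e^\lambda_{j'}|=\sigma_\lambda .$$
If $j'-2k\in\{0,1\}^d$, then $1+|x-k|\le(1+|2x-j|)(1+|j-j'|)(1+d)$. The two bounds in (11) now follow from the bound on $N_r(\phi)$, using the row sums and the column sums in (12) respectively. □

The first consequence is an error bound of the kind studied in [12], with no weight function, VC dimension or overlap number. It uses ordinary thresholding of coefficients, and what is new is the size of the constant. Write $|f|_r=\max_{|\alpha|=r}\|\partial^\alpha f\|_\infty$.

**Corollary 11.** *For the scaling function of Theorem 10 the following hold, with $C=C(r)$.*

(a) *$\Lambda(\phi)\le d^C$ and $|P_n(x,t)|\le d^C2^{nd}$.*

(b) *If $f\in C^r$, then $\|f-P_nf\|_\infty\le d^C2^{-nr}|f|_r$. If $f$ is bounded, then $|P_nf|_r\le d^C2^{nr}\|f\|_\infty$.*

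(c) *Let $f\in C^r\cap L^p$, $1\le p<\infty$. Let $\tilde f$ consist of $m$ terms of $P_nf=\sum_kc_k\phi(2^n\cdot-k)$ with the largest $|c_k|$. Then*
$$\|f-\tilde f\|_\infty\le d^C\Big(2^{-nr}|f|_r+\big(2^{nd}/m\big)^{1/p}\|f\|_{L^p}\Big).$$

*Proof.* Put $N=N_r(\phi)$. We have $|P_0(x,t)|\le N^2$. Since $1+|x-t|\le(1+|x-k|)(1+|t-k|)$, also
$$\int(1+|x-t|)^r|\partial_x^\alpha P_0(x,t)|\,dt\le N^2\qquad(|\alpha|\le r).$$
After dilation this gives (a) and the second part of (b). For the first part, subtract from $f$ its Taylor polynomial of degree $r-1$ at $x$. This polynomial is reproduced by $P_n$, and the remainder at $t$ is at most $|x-t|^r|f|_r$.

Hölder's inequality gives $\|c\|_{\ell^p}\le N2^{nd/p}\|f\|_{L^p}$. Each omitted coefficient is at most $m^{-1/p}\|c\|_{\ell^p}$, so $\|P_nf-\tilde f\|_\infty\le Nm^{-1/p}\|c\|_{\ell^p}$. This proves (c). □

For non-integer $\beta>0$, let $\|f\|_{C^\beta}$ be the largest of the sup norms of the derivatives of order at most $\lfloor\beta\rfloor$ and the Hölder seminorms of exponent $\beta-\lfloor\beta\rfloor$ of those of order $\lfloor\beta\rfloor$. The arguments for the next result are classical [14]. We follow their dependence on $d$.

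**Corollary 12.** *For the wavelets of Theorem 10 the following hold, with $C=C(r)$.*

(a) *If $0<\beta<r$ is not an integer and $f$ is bounded and continuous, then $\|f\|_{C^\beta}$ and*
$$\sup_k|\langle f,\phi(\cdot-k)\rangle|+\sup_{n\ge0,\,\lambda,\,k}\sigma_\lambda^{-1}2^{n(\beta+d/2)}|\langle f,\psi^\lambda_{nk}\rangle|\tag{17}$$
*agree within a factor $C_\beta d^C$.*

(b) *For $1<p<\infty$, the unconditional constant of $\{\psi^\lambda_{nk}\}$ in $L^p(\mathbb R^d)$ is at most $C_pd^C$.*

*Proof.* (a) The wavelets are orthogonal to polynomials of degree at most $r$. Taylor's formula and the second bound in (11) show that (17) is at most $d^C\|f\|_{C^\beta}$.

Conversely, suppose that (17) is at most one. Then $\|\partial^\alpha P_0f\|_\infty\le d^C$ for $|\alpha|\le r$, and the first bound in (11) gives
$$\|\partial^\alpha(P_{n+1}-P_n)f\|_\infty\le d^C2^{n(|\alpha|-\beta)} .$$
Sum over $n$. For the Hölder quotient at $x,y$, split the sum where $2^{-n}$ passes $|x-y|$.

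(b) Let $K=\sum\epsilon^\lambda_{nk}\langle\cdot,\psi^\lambda_{nk}\rangle\psi^\lambda_{nk}$ be a finite sum with $|\epsilon^\lambda_{nk}|\le1$, and let $K_n$ be its part at scale $n$. By (11),
$$\int\Big((1+2^n|x-t|)|K_n(x,t)|+2^{-n}|\partial_{x_\nu}K_n(x,t)|\Big)dt\le d^C .$$

Consider the boxes obtained from dyadic cubes by halving their first $\nu$ sides, $0\le\nu<d$. On each orthant they form a filtration isomorphic to the dyadic filtration of a half-line. Let $g^\#(x)$ be the supremum of the mean oscillations of $g$ over the boxes containing $x$. The maximal inequality and the dyadic Fefferman–Stein inequality [5] give
$$\|g^\#\|_{L^2}\le C_0\|g\|_{L^2},\qquad\|g\|_{L^p}\le C_p\|g^\#\|_{L^p}\qquad(g\in L^2,\ 2\le p<\infty),$$
with constants independent of $d$.

Let $|f|\le1$ and let $Q$ be such a box. By dilation we may assume that it comes from a unit cube. We split $Kf$ into three parts.

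- The function $\sum_{n<0}K_nf$ oscillates by at most $d^C$ on $Q$.
- By orthonormality, $\sum_{n\ge0}K_n(f1_Q)$ has mean square at most one on $Q$.
- At distance $y$ from $\partial Q$, the function $\sum_{n\ge0}K_n(f1_{Q^c})$ is at most $d^C\sum_{n\ge0}\min(1,2^{-n}/y)\le4d^Cy^{-1/2}$. The proportion of $Q$ within $y$ of $\partial Q$ is at most $4dy$, so the mean of this bound is at most $d^C$.

Thus $(Kf)^\#\le d^C$. Interpolation with $L^2$ bounds $K$ on $L^p$ by $C_pd^C$ for $p\ge2$, and duality covers $1<p<2$. □

## 6. Conclusion

For each fixed order of smoothness, the exponential constants of tensor product wavelets in the sup norm can be replaced by polynomial ones. This is achieved while keeping orthonormality, compact support, dilation by two and a single scaling function. The factor $2^{nd}$ in Corollary 11, which counts the basis functions of $V_n$ per unit volume, is unaffected.

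We have not determined the best exponent $C(r)$, or whether the support can also have polynomial diameter. Nor do we know whether the Lebesgue constant of a $C^2$ dyadic scaling function can stay bounded as $d\to\infty$.

## References

[1] A. Ayache, Some methods for constructing nonseparable, orthonormal, compactly supported wavelet bases, *Appl. Comput. Harmon. Anal.*, **10** (2001), 99-111.

[2] E. Belogay, Y. Wang, Arbitrarily smooth orthogonal nonseparable wavelets in $\mathbb R^2$, *SIAM J. Math. Anal.*, **30** (1999), 678-697.

[3] A.S. Cavaretta, W. Dahmen, C.A. Micchelli, Stationary subdivision, *Mem. Amer. Math. Soc.*, **93**, No. 453 (1991).

[4] I. Daubechies, *Ten Lectures on Wavelets*, SIAM (1992).

[5] C. Fefferman, E.M. Stein, $H^p$ spaces of several variables, *Acta Math.*, **129** (1972), 137-193.

[6] D. Franklin, J.A. Hogan, M.K. Tam, A Douglas-Rachford construction of non-separable continuous compactly supported multidimensional wavelets, arXiv:2006.03302 (2020).

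[7] F. Girosi, Approximation error bounds that use VC bounds, In: *Proc. International Conference on Artificial Neural Networks*, Paris (1995), 295-302.

[8] M.J.E. Golay, Complementary series, *IRE Trans. Inform. Theory*, **7** (1961), 82-87.

[9] Y. Hur, A. Ron, L-CAMP: extremely local high-performance wavelet representations in high spatial dimension, *IEEE Trans. Inform. Theory*, **54** (2008), 2196-2209.

[10] Y. Hur, A. Ron, High-performance very local Riesz wavelet bases of $L_2(\mathbb R^n)$, *SIAM J. Math. Anal.*, **44** (2012), 2237-2265.

[11] S. Kelly, M. Kon, L. Raphael, Pointwise convergence of wavelet expansions, *Bull. Amer. Math. Soc.*, **30** (1994), 87-94.

[12] M.A. Kon, L.A. Raphael, Statistical learning methods for uniform approximation bounds in multiresolution spaces, *Int. J. Pure Appl. Math.*, **47**, No. 4 (2008), 459-473.

[13] W. Lawton, Hermite interpolation in loop groups and conjugate quadrature filter approximation, *Acta Appl. Math.*, **84** (2004), 315-349.

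[14] Y. Meyer, *Wavelets and Operators*, Cambridge University Press (1992).

[15] A. Pressley, G. Segal, *Loop Groups*, Oxford University Press (1986).

[16] W. Rudin, Some theorems on Fourier coefficients, *Proc. Amer. Math. Soc.*, **10** (1959), 855-859.
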